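# Last-Iterate Privacy under Correlated Noise with Applications to Multi-Start Mode Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private mode seeking runs noisy gradient ascent from $k$ starts for $T$ rounds. Correlating the noise across starts makes the privacy cost independent of $k$. For one start and a strongly concave objective, hiding the intermediate iterates makes the cost bounded in $T$. We ask whether the two savings can be combined, and find that the answer depends on the shape of the mode. At small noise, the $k$ endpoints cost as much privacy as $N(k,T)$ rounds. We prove that $N(k,T)$ has order $1$, $\min\{T,\log 2k\}$ or $\min\{T,k\}$, according to two explicit conditions on the Hessian eigenvalues. For the exponential noise kernel in the plane and small steps, the transitions occur at condition numbers $3/2$ and $2$. For quadratic log-densities we obtain the exact cost of unlimited starts; at a spherical mode it is at most twice the cost of one start. At any fixed noise level, we prove a bound logarithmic in $k$ and uniform in $T$ for confining updates with any number of modes.

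## 1 Introduction

Finding all the modes of a density by gradient ascent requires many starting points. Under differential privacy this appears expensive, since every trajectory queries the same data. The DP-GRAMS algorithm of Bhattacharjee and Auddy (2026) avoids the expense by drawing one Gaussian random field in each round and evaluating it at all current iterates. Its privacy accounting charges for the $T$ rounds and nothing for the $k$ starts.

That accounting pays for the full transcript, although the output uses only the endpoints. For a single trajectory near a mode, the last iterate costs a bounded number of rounds, because contraction erases old information. In this paper, we ask whether starts and iterations can both be free.

Contraction now has two opposing effects. It shrinks the trace left by an individual's data. It also compresses that trace in space, and correlated noise is poor at hiding differences between nearby points. Let $1>\rho_1\ge\dots\ge\rho_d>0$ be the eigenvalues of the update's Jacobian at the mode. Let the noise kernel be Matérn of order $\nu\in(0,1)$; DP-GRAMS uses $\nu=1/2$. The balance is governed by

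$$
a=\frac{\rho_1\,(\rho_1\rho_2\cdots\rho_d)^{1/2}}{\rho_d^{\,\nu+d/2}},
\qquad
b=\frac{\rho_1}{\rho_d^{\,\nu}},
\qquad\text{which satisfy}\quad \rho_1^{1-\nu}\le b\le a. \tag{1}
$$

We show that at small noise the endpoints have the worst-case privacy of $N(k,T)$ rounds, where

$$
N(k,T)\asymp
\begin{cases}
1, & a<1,\\
\min\{T,\log 2k\}, & b<1\le a,\\
\min\{T,k\}, & b\ge1.
\end{cases} \tag{2}
$$

Thus the two savings combine exactly when the mode is round enough. Define

$$
\Lambda_T(r)=\Big(\sum_{n=0}^{T-1}r^n\Big)^2\Big/\sum_{n=0}^{T-1}r^{2n}.
$$

When the log-density is quadratic near the mode, we prove the exact formula

$$
\sup_k N(k,T)=\Lambda_T(\min\{a,1\}). \tag{3}
$$

If $a\ge1$, this supremum equals $T$ for nonquadratic log-densities too. Enough endpoints then reveal as much as the whole transcript.

**Related work.** Gaussian process noise for function release is due to Hall et al. (2013). Privacy amplification by iteration was introduced by Feldman et al. (2018), and Balle et al. (2019) related amplification to mixing. Chourasia et al. (2021) and Altschuler and Talwar (2022) proved bounds uniform in $T$. The closest result is that of Bok et al. (2024): one $\rho$-contractive trajectory costs exactly $\Lambda_T(\rho)$ rounds in the worst case. Formula (3) is its counterpart for many starts.

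Applying these results to the stacked iterates does not give (2), because the noise covariance depends on the state and degenerates as trajectories approach each other. Correlating noise across rounds (Koloskova et al., 2023) and perturbing the objective once (Watkins and Arora, 2026) are different mechanisms.

Our small-noise arguments study the push-forward of vector fields, and use approximate eigenvectors summed along orbits, as in the spectral theory of such operators (Chicone and Latushkin, 1999). Our fixed-noise argument adapts the Lyapunov function of Curien and Konstantopoulos (2014), who proved ergodicity of iterated Brownian motion at a fixed number of points. We obtain the dependence on $k$ by passing to the two-point chain, as in Dolgopyat et al. (2004), and using the occupation density method of Berman (1969).

**Organization.** Section 2 fixes notation and Section 3 defines the mechanism. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the proofs.

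## 2 Background

### 2.1 Modes and Gradient Ascent

Given a density estimate $\hat p$ and a step size $\eta$, the ascent update is $\Phi(x)=x+\eta\nabla\log\hat p(x)$. We place a mode at the origin and choose an orthonormal basis $e_1,\dots,e_d$ in which

$$
A:=D\Phi(0)=\operatorname{diag}(\rho_1,\dots,\rho_d).
$$

Here $\rho_i=1-\eta\kappa_i$, where $\kappa_1\le\dots\le\kappa_d$ are the eigenvalues of $-\nabla^2\log\hat p(0)$.

### 2.2 Gaussian Fields

Fix $\nu\in(0,1)$ and $h\in(0,1]$, and put $s=\nu+d/2$. Let $\bar C_h$ be the correlation kernel with spectral density proportional to $(1+h^2|\xi|^2)^{-s}$. For $\nu=1/2$ it is $\exp(-|x-y|/h)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of vector fields with kernel $\bar C_hI_d$. Its norm and homogeneous seminorm are

$$
\|f\|^2=c_0h^{-d}\int(1+h^2|\xi|^2)^s|\hat f|^2\,d\xi,
\qquad
[f]^2=c_0\int|\xi|^{2s}|\hat f|^2\,d\xi,
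$$

where $c_0=c_0(d,\nu)$. We use the same notation for scalar functions. Note that $\|f\|\ge h^\nu[f]$ and $\|f\|^2\asymp h^{-d}\|f\|_{L^2}^2+h^{2\nu}[f]^2$.

Set $\Delta(x,y)=\min\{1,|x-y|/h\}^\nu$. Then $1-\bar C_h(x,y)\asymp\Delta(x,y)^2$, and the reproducing property gives

$$
|f(x)|\le\|f\|,\qquad |f(x)-f(y)|\le C\Delta(x,y)\|f\|. \tag{4}
$$

If $G$ is the centered Gaussian field with this kernel and $\alpha$ is a finite linear combination of point evaluations, then $\alpha(G)$ has variance $\|\alpha\|^2$, the squared dual norm.

### 2.3 Differential Privacy

Two laws $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and likewise with the laws exchanged. They satisfy *$m$-GDP* if testing between them is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(m,1)$.

The adaptive composition of $\tau$ rounds, each $\mu$-GDP, is $\mu\sqrt\tau$-GDP (Dong et al., 2022). Also, $m$-GDP implies $(\varepsilon,\delta)$-indistinguishability with $\varepsilon=m^2/2+m\sqrt{2\log(1/\delta)}$.

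## 3 The Multi-Start Mechanism

We study the full-batch ascent stage of DP-GRAMS. Fix a pool of distinct starts $x_0^1,\dots,x_0^k$, and let $G_0,G_1,\dots$ be independent copies of $G$. The iteration is

$$
x_{t+1}^i=\Phi(x_t^i)+\sigma G_t(x_t^i),\qquad 0\le t<T. \tag{5}
$$

A neighboring dataset replaces $\Phi$ by $\Phi+\sigma\mu g$, where $\|g\|\le1$. Each round is then $\mu$-GDP by the argument of Hall et al. (2013), so the transcript is $\mu\sqrt T$-GDP. Write $P_0$ and $P_\mu$ for the two laws of $(x_T^1,\dots,x_T^k)$.

For small $\sigma$, the iterates follow the noiseless trajectories $\bar x_t^i=\Phi^t(x_0^i)$. Their fluctuations, divided by $\sigma$, are described by

$$
u_{t+1}^i=D\Phi(\bar x_t^i)u_t^i+\mu g(\bar x_t^i)+G_t(\bar x_t^i),\qquad u_0^i=0. \tag{6}
$$

Thus $u_T\sim\mathcal N(\mu m,\Sigma)$, with $m$ and $\Sigma$ independent of $\mu$. Let $\bar P_\mu$ be the law of $\bar x_T+\sigma u_T$. The pair $(\bar P_0,\bar P_\mu)$ has exact GDP parameter $\mu(m^\top\Sigma^{-1}m)^{1/2}$.

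**Definition 1 (Effective number of rounds).** Given a ball $B$ around the mode, $N(k,T)$ is the supremum of $m^\top\Sigma^{-1}m$ over all $\|g\|\le1$ and all pools of at most $k$ distinct starts in $B$.

### 3.1 Example: A Bivariate Gaussian Mode

Take $d=2$, $\nu=1/2$ and $\Phi(x)=Ax$. Then $a^2=\rho_1^3/\rho_2^2$ and $b^2=\rho_1^2/\rho_2$. The transitions in (2) occur when $\log\rho_2/\log\rho_1$ equals $3/2$ and $2$. As $\eta\to0$, this ratio tends to the condition number $\kappa_2/\kappa_1$.

For instance, let $\rho_1=1/2$. One start costs at most three rounds, whatever the value of $\rho_2$. Many starts behave as follows.

| $\rho_2$ | Cost of $k$ starts |
|---|---|
| $1/2$ | at most $3+2\sqrt2$ |
| $1/3$ | $\asymp\min\{T,\log 2k\}$ |
| $1/4$ | $\asymp\min\{T,k\}$ |

Adding curvature in one direction can therefore destroy amplification.

At a spherical quadratic mode in any dimension, $a=\sqrt{\rho_1}$. The identity $\Lambda_T(e^{-2x})=\tanh(Tx)/\tanh x$ gives $\Lambda_T(\sqrt{\rho_1})\le2\Lambda_T(\rho_1)$. So any number of starts costs at most two independent runs.

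## 4 Privacy Guarantees and Lower Bounds

**Assumption 1 (Modal basin).** The set $B$ is a closed ball centered at $0$, and $\Phi(0)=0$. On $2B$, the map $\Phi$ is smooth and $D\Phi$ is symmetric with eigenvalues in $[\underline\rho,\bar\rho]\subset(0,1)$.

**Assumption 2 (Sensitivity).** On $2B$, the neighboring update equals $\Phi+\sigma\mu g$, with $\|g\|\le1$ and $0\le\mu\le1$.

Unless stated otherwise, constants $c,C>0$ and $\theta\in(0,1)$ depend only on $d,\nu,\Phi,B$. They do not depend on $k,T,h,\sigma,\mu$.

**Remark 4.1.** Suppose the score is a smooth function of a kernel density estimate and its gradient, with a smooth compactly supported kernel and fixed bandwidth. Replacing one of $n$ observations changes each derivative of the score by $O(1/n)$, on two balls only. Hence Assumption 2 holds with $\sigma\mu=O(1/n)$. Bhattacharjee and Auddy (2026, Lemma 3) use hard clipping and flooring, and argue from a pointwise Lipschitz estimate. Such an estimate does not control the $\mathcal H$-norm, so we assume the sensitivity bound instead of quoting it.

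### 4.1 Gaussian Approximation

The first theorem shows that $N(k,T)$ describes the actual mechanism as long as the noiseless endpoints are well separated relative to $\sigma$.

**Theorem 4.1.** Suppose Assumptions 1 and 2 hold and the starts lie in $B$. For $\delta\in(0,1/2)$, put

$$
q=\min\Big\{h,\ \min_{i\ne l}|\bar x_T^i-\bar x_T^l|\Big\},
\qquad
\zeta=CT\big(k+\log(T/\delta)\big)^{5/2}(\sigma/q)^\nu,
$$

with $C$ sufficiently large. If $\zeta\le1$, then $P_\mu$ and $\bar P_\mu$ are $(\zeta,\delta)$-indistinguishable. So are $P_0$ and $\bar P_0$.

Upper and lower privacy bounds therefore both transfer from (6) to (5). In particular, as $\sigma\to0$, the privacy curve of $(P_0,P_\mu)$ converges to the Gaussian curve with parameter $\mu(m^\top\Sigma^{-1}m)^{1/2}$.

### 4.2 Upper Bounds

#### 4.2.1 Local Bounds

**Theorem 4.2.** Under Assumption 1:

1. $N(k,T)\le\min\{T,Ck\}$.
2. If $b<1$, then $N(k,T)\le C\log 2k$.
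3. If $a<1$, then $N(k,T)\le C$. If also $\Phi$ is linear on $B$, then $N(k,T)\le\Lambda_T(a)$.

The numbers $a$ and $b$ are the one-step growth factors of a transported perturbation in the Sobolev norm and the $\nu$-Hölder norm, respectively. On $k$ points these norms differ by at most a power of $k$, which explains the logarithmic regime.

**Remark 4.2 (Several modes).** Suppose the pool is spread over finitely many balls $B_j$, each satisfying Assumption 1 about its center, with disjoint doubles. Let $N_j$ be the effective number of rounds for $B_j$. Then $\max_jN_j\le N\le C\sum_jN_j$, so the worst mode determines the order.

#### 4.2.2 A Global Bound

The next result holds at every noise level and needs no concavity.

**Theorem 4.3.** Let $\Phi$ be measurable, with $|\Phi(x)|\le\bar\rho|x|+B_0$ on $\mathbb R^d$ for some $\bar\rho\in(0,1)$. Suppose Assumption 2 holds on all of $\mathbb R^d$. Let the starts have norm at most $B_0$ and mutual distances at least $q_0\in(0,1]$. For $\delta\in(0,1/2)$, set

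$$
\tau=\Big\lceil C\log\frac{k}{q_0\delta}\Big\rceil,
\qquad
\varepsilon=\frac{\mu^2\tau}{2}+\mu\sqrt{2\tau\log(1/\delta)},
$$

where $C$ depends only on $d,\nu,h,\sigma,\bar\rho,B_0$. Then $P_0$ and $P_\mu$ are $(\varepsilon,2\delta)$-indistinguishable for every $T$.

The growth condition holds on every dataset if the score is uniformly bounded and the update includes shrinkage toward the origin. In that case Theorem 4.3 is a worst-case differential privacy guarantee, given the sensitivity bound.

### 4.3 Matching Lower Bounds

**Theorem 4.4.** Under Assumption 1, $N(k,T)\ge1$, and:

1. If $b\ge1$, then $N(k,T)\ge c\min\{T,k\}$.
2. If $a\ge1$, then $N(k,T)\ge c\min\{T,\log 2k\}$.
3. In all cases, $\sup_kN(k,T)\ge\Lambda_T(\min\{a,1\})$.

Theorems 4.2 and 4.4 together give (2) and (3). The perturbations in the proof are smooth, so the neighboring update is also a contraction on $2B$ when $\sigma$ is small. If the hypothesis of part 1 or part 2 is strict, that bound is attained with $g$ a compactly supported gradient field.

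**Remark 4.3 (Rough noise is necessary).** Replace $\bar C_h$ by the Gaussian kernel and let $\Phi$ be linear. Then $N(2,T)=T$, even at a spherical mode. With this kernel, two starts suffice to remove all amplification.

## 5 Discussion

Starts and iterations can both be free, but this needs rough noise and a round mode. Roughness is a design choice: any $\nu<\log\rho_1/\log\rho_d$ gives $b<1$ and excludes the linear regime. Since DP-GRAMS takes $k$ and $T$ of order $\log n$, the condition $b<1$ reduces the effective number of rounds from $\log n$ to $O(\log\log n)$, provided the local constants stay bounded.

The local upper bounds concern datasets satisfying Assumption 1. They do not justify reducing the noise on arbitrary datasets. All upper bounds pass to merged mode estimates by post-processing. The lower bounds concern unmerged endpoints and worst-case pools, and our extremal pools are tightly clustered.

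Two questions remain open: the sharp dependence on $k$ at fixed $\sigma$ as $T\to\infty$, and the effect of minibatch sampling.

## References

Altschuler, J. M. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.

Balle, B., Barthe, G., Gaboardi, M. and Geumlek, J. (2019). Privacy amplification by mixing and diffusion mechanisms. arXiv:1905.12264.

Berman, S. M. (1969). Harmonic analysis of local times and sample functions of Gaussian processes. *Trans. Amer. Math. Soc.* 143.

Bhattacharjee, A. and Auddy, A. (2026). Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675.

Bok, J., Su, W. and Altschuler, J. M. (2024). Shifted interpolation for differential privacy. arXiv:2403.00278.

Chicone, C. and Latushkin, Y. (1999). *Evolution Semigroups in Dynamical Systems and Differential Equations.* AMS.

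Chourasia, R., Ye, J. and Shokri, R. (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS.*

Curien, N. and Konstantopoulos, T. (2014). Iterating Brownian motions, ad libitum. *J. Theoret. Probab.* 27. arXiv:1112.3776.

Dolgopyat, D., Kaloshin, V. and Koralov, L. (2004). Sample path properties of the stochastic flows. *Ann. Probab.* 32.

Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.

Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. arXiv:1808.06651.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI.*

Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. *J. Mach. Learn. Res.* 14.

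Koloskova, A., McKenna, R., Charles, Z., Rush, K. and McMahan, H. B. (2023). Gradient descent with linearly correlated noise: theory and applications to differential privacy. arXiv:2302.01463.

Watkins, A. and Arora, R. (2026). Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.

## Appendix A: Proofs

We first state three analytic lemmas and then prove the theorems in order. The proofs of all lemmas are in Section A.6.

### A.1 Ingredient statements

For weights $v^1,\dots,v^k\in\mathbb R^d$ and $0\le n<T$, define

$$
\alpha_n(f)=\sum_i\big\langle v^i,\ D(\Phi^n)(\bar x^i_{T-n})\,f(\bar x^i_{T-1-n})\big\rangle.
$$

Solving (6) gives $\langle v,u_T\rangle=\sum_n\alpha_n(\mu g+G_{T-1-n})$. Therefore

$$
m^\top\Sigma^{-1}m=\sup_{v\ne0}\frac{\big(\sum_n\alpha_n(g)\big)^2}{\sum_n\|\alpha_n\|^2}. \tag{7}
$$

With $Qf(y)=D\Phi(y)f(\Phi^{-1}y)$, we have $\alpha_n(f)=\alpha_0(Q^nf)$. Write $Q_Af(y)=Af(A^{-1}y)$ for the linear version of $Q$.

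Let $\chi_j(x)=\chi_0(2^jx)$, $j\in\mathbb Z$, be a smooth partition of unity on $\mathbb R^d\setminus\{0\}$, with $\chi_0$ supported in $\{1/2\le|x|\le2\}$. Put $\omega(r)=\min\{r^{1-\nu},r^{-\nu}\}$.

**Lemma 1 (Sobolev estimates).**

1. With $r=|x-y|$,
$$
|f(x)-f(y)|^2\le Cr^{2\nu}\int\omega(r|\xi|)\,|\xi|^{2s}|\hat f|^2\,d\xi\le Cr^{2\nu}[f]^2.
$$
2. If the supports of finitely many $f_j$ have bounded overlap, then $\|\sum f_j\|^2\le C\sum\|f_j\|^2$. The same holds for $[\cdot]$.
3. If $f(0)=0$, then $\sum_j\|\chi_jf\|^2\le C\|f\|^2$.

**Lemma 2 (Interpolation at $k$ points).** Let $x_1,\dots,x_k$ be distinct.

1. The covariance matrix of $(G(x_i))_i$ is at least $c\min_{i\ne l}\Delta(x_i,x_l)^2\,I$, the minimum being $1$ if $k=1$.
2. If $|z_i|\le1$ and $|z_i-z_l|\le\Delta(x_i,x_l)$ for all $i,l$, then some $f$ with $\|f\|\le Ck^{3/2}$ satisfies $f(x_i)=z_i$ for all $i$.

**Lemma 3 (Transport).** The operator $Q_A$ has norm at most $a$ on $\mathcal H$. If $a<1$, the restriction of $Q^ng$ to $\Phi^n(B)$ has an extension of norm at most $C\theta^n\|g\|$.

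### A.2 Gaussian approximation

*Proof of Theorem 4.1.* Put $R^2=k+\log(T/\delta)$. We compare the two path densities in the coordinates $u_t=(x_t-\bar x_t)/\sigma$. While the iterates lie in $2B$, the innovations of the linear and actual chains are

$$
\bar z_t^i=u_{t+1}^i-D\Phi(\bar x_t^i)u_t^i-\mu g(\bar x_t^i),
\qquad
z_t^i=u_{t+1}^i-\frac{\Phi(x_t^i)-\Phi(\bar x_t^i)}{\sigma}-\mu g(x_t^i).
$$

Elsewhere, define $z_t$ using the actual update. Under their respective laws, the innovations are conditionally centered Gaussian. Their covariances $\bar{\mathbf K}_t$ and $\mathbf K_t$ are those of $G$ at $\bar x_t$ and $x_t$. Both are almost surely nonsingular, since the iterates remain distinct.

Let $\mathcal E$ be the set of paths on which

$$
\max_t\bar z_t^\top\bar{\mathbf K}_t^{-1}\bar z_t\le C_1R^2
\qquad\text{or}\qquad
\max_tz_t^\top\mathbf K_t^{-1}z_t\le C_1R^2.
$$

For large $C_1$, the chi-squared tail bound gives $\mathcal E$ probability at least $1-\delta$ under both laws.

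The diagonal blocks of both covariances are $I_d$. So either alternative gives $|u_{t+1}^i|\le\bar\rho|u_t^i|+CR$ as long as $x_t^i\in2B$. The hypothesis $\zeta\le1$ makes $\sigma R$ small. By induction, $|u_t^i|\le CR$ and $x_t^i\in2B$ throughout $\mathcal E$.

Taylor's theorem and (4) now give $|z_t-\bar z_t|\le C\sqrt kR^2(\sigma/h)^\nu$. The triangle inequality for standard deviations gives

$$
\big|(v^\top\mathbf K_tv)^{1/2}-(v^\top\bar{\mathbf K}_tv)^{1/2}\big|\le C\sqrt k\,|v|\,(\sigma R/h)^\nu.
$$

Noiseless distances decrease with $t$, so Lemma 2 gives $\bar{\mathbf K}_t\succeq c(q/h)^{2\nu}I$. Thus, for $\gamma=CR^3(\sigma/q)^\nu\le1/2$,

$$
|\bar{\mathbf K}_t^{-1/2}(z_t-\bar z_t)|\le\gamma,
\qquad
(1-\gamma)\bar{\mathbf K}_t\preceq\mathbf K_t\preceq(1+\gamma)\bar{\mathbf K}_t.
$$

In each round, the log-determinants differ by at most $Ck\gamma$ and the quadratic forms by at most $CR^2\gamma$. The log-densities of the paths therefore differ by at most $\zeta$ on $\mathcal E$. Integrating proves the claim, which includes the case $\mu=0$. ∎

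### A.3 Local upper bounds

*Proof of Theorem 4.2.* In (7), normalize $\sum_n\|\alpha_n\|^2=1$. We must bound $|\sum_n\alpha_n(g)|$. Cauchy–Schwarz gives $\sqrt T$, so $N\le T$.

**Part 1.** We first remove the value of $g$ at the mode. Let $w$ be a smooth bump of radius $ch$ with $w(0)=(I-A)^{-1}g(0)$. On $2B$, set $w_1=w\circ\Phi$ and $w_2=(D\Phi)w$. For small $c$ both are supported in $B$. Extended by zero, they have norm at most $C$.

The chain rule gives $\alpha_{n+1}(w_1)=\alpha_n(w_2)$. Hence

$$
\Big|\sum_n\alpha_n(w_1-w_2)\Big|=|\alpha_0(w_1)-\alpha_{T-1}(w_2)|\le C.
$$

The remainder $f=g-w_1+w_2$ satisfies $f(0)=0$ and $\|f\|\le C$.

Let $J_n$ be the set of $j$ for which $\operatorname{supp}\chi_j$ contains some $\bar x^i_{T-1-n}$, and put $f_n=\sum_{j\in J_n}\chi_jf$. Then $\alpha_n(f)=\alpha_n(f_n)$. Since $|\Phi(x)|\le\bar\rho|x|$, each trajectory visits each annulus at most $C$ times. Each $j$ therefore belongs to at most $Ck$ of the sets $J_n$.

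Lemma 1 gives $\sum_n\|f_n\|^2\le Ck$. By Cauchy–Schwarz, $|\sum_n\alpha_n(f)|\le C\sqrt k$.

**Part 2.** Choose $\rho_+>\rho_1$ and $\rho_-<\rho_d$ with $\theta=\rho_+/\rho_-^\nu<1$. Trajectories enter any fixed neighborhood of $0$ in boundedly many steps. So, on $B$,

$$
|D(\Phi^n)|\le C\rho_+^n,
\qquad
|\Phi^nx-\Phi^ny|\ge c\rho_-^n|x-y|.
$$

The chain rule also gives $|D^2(\Phi^n)|\le C\sum_{j<n}\rho_+^{n-1-j}\rho_+^{2j}\le C\rho_+^n$.

Put $y_i=\bar x^i_{T-1-n}$ and $z_i=D(\Phi^n)(\Phi y_i)g(y_i)$. Using (4) and $|x-y|\le C\Delta(x,y)$ on $B$, we get $|z_i|\le C\rho_+^n$ and

$$
|z_i-z_l|\le C\rho_+^n\Delta(y_i,y_l)\le C\theta^n\Delta(\bar x^i_{T-1},\bar x^l_{T-1}).
$$

Interpolate the values $z_i$ at the points $\bar x_{T-1}^i$ by Lemma 2, and apply $\alpha_0$. This yields $|\alpha_n(g)|\le Ck^{3/2}\theta^n$. Using Cauchy–Schwarz on the terms $n<\tau$,

$$
\Big|\sum_n\alpha_n(g)\Big|\le\sqrt\tau+Ck^{3/2}\theta^\tau.
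$$

Take $\tau=\lceil C\log 2k\rceil$.

**Part 3.** The points $\bar x^i_{T-1}$ lie in $\Phi^n(B)$. Lemma 3 therefore gives $|\alpha_n(g)|\le C\theta^n$, which is summable.

If $\Phi$ is linear, then $\alpha_{n+1}=\alpha_n\circ Q_A$, so $\|\alpha_{n+1}\|\le a\|\alpha_n\|$. Let $p_n\propto\|\alpha_n\|$ and $q_n\propto a^n$ be probability vectors on $\{0,\dots,T-1\}$. The ratio $p_n/q_n$ is nonincreasing, so $p-q$ changes sign at most once, from positive to negative. Since $q$ decreases, $\sum(p_n-q_n)q_n\ge0$. Thus $\sum p_n^2\ge\sum q_n^2$, and the ratio in (7) is at most $1/\sum q_n^2=\Lambda_T(a)$. ∎

*Proof of Remark 4.2.* For the lower bound, put all starts in one basin. For the upper bound, split $\alpha_n=\sum_j\alpha_n^{(j)}$ by basin. Each $\alpha_n^{(j)}$ is $\alpha_n$ composed with multiplication by a fixed smooth cutoff, so $\|\alpha_n^{(j)}\|\le C\|\alpha_n\|$. Apply (7) in each basin and add. ∎

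### A.4 Global upper bound

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose a Markov kernel $\mathcal P$ satisfies $\mathcal PV\le\bar\rho V+C$ for some $V\ge1$. Suppose that, on each sublevel set of $V$, its transition laws dominate a common nonzero measure. Then it has an invariant law $\pi$, and

$$
|\mathcal P^nW-\pi(W)|\le C\theta^nV\qquad\text{whenever }|W|\le V. \tag{8}
$$

The constants depend only on those in the hypotheses.

*Proof of Theorem 4.3.* Here constants depend on $d,\nu,h,\sigma,\bar\rho,B_0$. Let $F=\Phi+\sigma G$, using a continuous version of $G$, and let $F^{(n)}$ be a composition of $n$ independent copies of $F$.

**Step 1: two points.** Let $\mathcal P$ be the kernel of $(x,y)\mapsto(Fx,Fy)$ on $\{x\ne y\}$. Put

$$
V(x,y)=|x|+|y|+\Delta(x,y)^{-d}.
$$

The difference $Fx-Fy$ is Gaussian, with covariance comparable to $\Delta(x,y)^2I_d$. Because $\nu<1$,

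$$
\mathbb E\,\Delta(Fx,Fy)^{-d}\le1+C\,\mathbb E|Fx-Fy|^{-d\nu}\le C\Delta(x,y)^{-d\nu}\le\bar\rho\,\Delta(x,y)^{-d}+C.
$$

Hence $\mathcal PV\le\bar\rho V+C$. On a sublevel set of $V$, the transitions are Gaussian with bounded means and covariances bounded above and below. So (8) holds.

**Step 2: two initial laws merge.** Let $\lambda=\mathcal N(y,\kappa I)-\mathcal N(y',\kappa I)$ and $\Xi=1+|y|+|y'|+\kappa^{-d/2}$. Then $\iint V\,d|\lambda|\,d|\lambda|\le C\Xi$. Let $\lambda_n$ be the random push-forward of $\lambda$ under $F^{(n)}$.

Write $\varphi_r$ for the $\mathcal N(0,rI)$ density. The function $W_r(x,y)=\mathbb E\varphi_{2r}(Fx-Fy)$ is at most $C\Delta(x,y)^{-d}\le CV(x,y)$, uniformly in $r$. Since $\lambda$ has total mass zero, (8) gives

$$
\mathbb E\|\lambda_n*\varphi_r\|_{L^2}^2=\iint\mathcal P^{n-1}W_r\,d\lambda\,d\lambda\le C\theta^n\Xi.
$$

Let $r\downarrow0$. By Plancherel's theorem and monotone convergence, $\lambda_n$ has an $L^2$ density satisfying the same bound.

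The growth condition gives $\mathbb E|\lambda_n|(\{|x|>R\})\le C\Xi/R$. Applying Cauchy–Schwarz inside the ball and taking $R=\theta^{-n/(d+2)}$ yields

$$
\mathbb E\|\lambda_n\|_{\rm TV}\le CR^{d/2}(\theta^n\Xi)^{1/2}+C\Xi/R\le C\,\Xi\,\theta^{n/(d+2)}. \tag{9}
$$

**Step 3: $k$ points.** Consider two configurations that both satisfy

$$
1+\sum_i|x^i|+\sum_{i<l}\Delta(x^i,x^l)^{-d}\le\Gamma. \tag{10}
$$

By Lemma 2, their next noise covariances dominate $\kappa I$, with $\kappa=c\Gamma^{-2/d}$. The next configurations can thus be written $Y+\sqrt\kappa Z$ and $Y'+\sqrt\kappa Z'$. Here $Z,Z'$ are standard Gaussian and independent of $Y,Y'$, and $\mathbb E|Y^i|+\mathbb E|Y'^i|\le C\Gamma$.

Apply the same map $F^{(\tau-1)}$ to both. Conditionally on this map and on $Y,Y'$, each endpoint law is a product of $k$ laws. By (9), subadditivity over products and convexity, the unconditional endpoint laws differ in total variation by at most $Ck\Gamma\theta^{(\tau-1)/(d+2)}$.

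**Step 4: privacy.** If $T\le\tau$, composition proves the theorem. Otherwise, let $H$ be the endpoint law obtained by using the neighboring update for $T-\tau$ rounds and $\Phi$ for the last $\tau$ rounds.

The drift bounds of Step 1 hold for both updates. So the left side of (10) has expectation at most $Ck^2q_0^{-d}$ at every time. Outside probability $\delta/2$, both configurations at time $T-\tau$ satisfy (10) with $\Gamma=Ck^2q_0^{-d}/\delta$. Step 3 and the choice of $\tau$ give $\mathrm{TV}(P_0,H)\le\delta$.

The mechanisms defining $H$ and $P_\mu$ differ only in the last $\tau$ rounds, so these laws satisfy $\mu\sqrt\tau$-GDP. Therefore $P_0(E)\le e^\varepsilon P_\mu(E)+2\delta$. Exchanging the two updates gives the reverse inequality. ∎

### A.5 Lower bounds

For a compactly supported signed measure $\lambda$ of total mass zero, define

$$
|\lambda|_*=\sup\{\lambda(f):f\in C_c^\infty,\ [f]\le1\},
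\qquad
S\lambda(f)=\rho_1\lambda(f\circ A^{-1}).
$$

**Lemma 4 (Rescaling at the mode).** If $\lambda\ne0$ has mass zero and is supported on at most $k$ points, then for every nonzero scalar $f\in C_c^\infty$,

$$
N(k,T)\ge\frac{\big(\sum_{n=0}^{T-1}S^n\lambda(f)\big)^2}{[f]^2\sum_{n=0}^{T-1}|S^n\lambda|_*^2}.
$$

**Lemma 5 (Test measures).** Let $\varrho=a$, or let $\varrho=b$ if $b\ge1$. For each integer $L\ge1$ there are a finitely supported measure $\lambda$ of mass zero and functions $f_0,f_1,\ldots\in C_c^\infty$ with disjoint supports such that the measures $\lambda_j=S^{-j}\lambda$, $j\in\mathbb Z$, satisfy

$$
\lambda_i(f_j)=\mathbf 1\{i=j\},\qquad [f_j]\le C\varrho^j, \tag{11}
$$

$$
\sum_{j=0}^{L-1}\varrho^{2j}\lambda_j(f)^2\le C[f]^2\quad\text{for all }f\in C_c^\infty, \tag{12}
$$

$$
|\lambda_{-j}|_*\le C\rho_1^{(1-\nu)j}\quad\text{for }j\ge0. \tag{13}
$$

The constants do not depend on $L$. The construction for $b$ uses four atoms, and that for $a$ uses at most $e^{CL}$ atoms.

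*Proof of Theorem 4.4.* Take one start at the mode, $v^1=e_1$ and $g=\bar C_h(\cdot,0)e_1$. Then (7) gives $N\ge\Lambda_T(\rho_1)\ge1$.

**Parts 1 and 2.** Apply Lemma 5 with $\varrho=b$ or $\varrho=a$, respectively, and with $L\le T$. In both cases $\varrho\ge1$. For $j\ge0$, put $w_j=\varrho^{-2j}$ and $w_{-j}=\rho_1^{(1-\nu)j}$. Let $W=\sum_{j=0}^{L-1}w_j\ge1$.

By (12) and (13), $\sum_{j<L}\lambda_j(f)^2/w_j\le C[f]^2$, where the sum includes negative $j$. Cauchy–Schwarz then gives

$$
\Big|\sum_{j\in J}\lambda_j\Big|_*^2\le C\sum_{j\in J}w_j
$$

for every finite set $J$ of integers less than $L$.

Take $\bar\lambda=\sum_{j=0}^{L-1}\lambda_j$ and $f=\sum_{j=0}^{L-1}w_jf_j$. Lemma 1 and (11) give $[f]^2\le CW$. Since $S^n\lambda_j=\lambda_{j-n}$,

$$
\sum_{n=0}^{T-1}|S^n\bar\lambda|_*^2\le C\sum_{j=0}^{L-1}\sum_{n\ge0}w_{j-n}\le CLW.
$$

Since $w_0\ge\dots\ge w_{L-1}$, we also have

$$
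\sum_{n=0}^{T-1}S^n\bar\lambda(f)=\sum_{j=0}^{L-1}(L-j)w_j\ge LW/2.
$$

Lemma 4 yields $N(k,T)\ge cL$, provided $k\ge4L$ in part 1, or $k\ge Le^{CL}$ in part 2. Choose the largest admissible $L\le T$. If none exists, then $k$ is bounded and $N\ge1$ suffices.

**Part 3.** Let $r=\min\{a,1\}$. Use Lemma 5 with $\varrho=a$, and put $\bar\lambda=\sum_{|j|<L}r^j\lambda_j$. We fix $T$ and let $L\to\infty$. For $n<T$, the difference $S^n\bar\lambda-r^n\bar\lambda$ consists of at most $2T$ terms $\pm r^{n+j}\lambda_j$, with $j<L$ and $|j|\ge L-T$.

If $a\le1$, each such term has norm at most $C$, by (1), (12) and (13). Testing against $\sum_{j=0}^{L-1}a^{-j}f_j$ gives $|\bar\lambda|_*\ge c\sqrt L$.

If $a>1$, the norms of these terms tend to zero. Testing against $f_0$ gives $|\bar\lambda|_*\ge c$.

In both cases, $|S^n\bar\lambda-r^n\bar\lambda|_*=o(|\bar\lambda|_*)$. Choose $f$ with $[f]=1$ and $\bar\lambda(f)\ge(1-1/L)|\bar\lambda|_*$. The bound of Lemma 4 then converges to $\Lambda_T(r)$. ∎

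For the claim about gradient fields, note that if $\varrho>1$, then $W\le C$. The proof of parts 1 and 2 then works with $f=f_0$ alone. In Lemma 5 we may take $f_0=\partial_1\varphi$ for a smooth $\varphi$ supported in the ball $U$ used there, because a nonzero compactly supported measure has nonzero distributional derivative $\partial_1$. The proof of Lemma 4 then applies with $\nabla\varphi$ in place of $fe_1$.

*Proof of Remark 4.3.* Use the starts $\epsilon e_1$ and $0$, with weights $e_1/\epsilon$ and $-e_1/\epsilon$. For the Gaussian kernel, point evaluation is differentiable in the dual norm. As $\epsilon\to0$, every $\alpha_n$ therefore converges to the same nonzero functional, $f\mapsto\rho_1^{T-1}\partial_1f^1(0)$. Taking $g$ to be its normalized representer in (7) gives the limit $T$. ∎

### A.6 Proofs of auxiliary lemmas

*Proof of Lemma 1.* For part 1, use Fourier inversion and

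$$
|e^{i\xi\cdot x}-e^{i\xi\cdot y}|\le2(r|\xi|)^\nu\omega(r|\xi|).
$$

Then apply Cauchy–Schwarz, noting that $\int\omega(r|\xi|)|\xi|^{-d}d\xi$ is finite and independent of $r$.

For part 2, recall that $[f]^2$ is comparable to

$$
\int|D^sf|^2\quad(s\in\mathbb N),
\qquad
\iint\frac{|D^{\lfloor s\rfloor}f(x)-D^{\lfloor s\rfloor}f(y)|^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dy\quad(s\notin\mathbb N).
$$

At each point, or pair of points, boundedly many $f_j$ contribute. The same is true for the $L^2$ norm.

For part 3, divide the first inequality of part 1, at $y=0$, by $|x|^{2s}$ and integrate. This gives Hardy's inequality $\int|f|^2|x|^{-2s}\le C[f]^2$.

Let $\Omega_j=\{2^{-j-2}<|x|<2^{-j+2}\}$, and let $[f]^2_{\Omega_j}$ be the integral from part 2 restricted to $\Omega_j$. On $\Omega_0$, the Sobolev norm is equivalent to $[f]_{\Omega_0}+\|f\|_{L^2(\Omega_0)}$. Multiplying by $\chi_0$ and rescaling gives

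$$
[\chi_jf]^2\le C[f]_{\Omega_j}^2+C\int_{\Omega_j}|f|^2|x|^{-2s}.
$$

Sum over $j$, using bounded overlap and Hardy's inequality. The $L^2$ norms sum by bounded overlap as well. ∎

*Proof of Lemma 2.* A rescaled smooth bump of height one and radius comparable to $r\le h$ has norm at most $C(h/r)^\nu$.

For part 1, let $r$ be the smaller of $h$ and the minimum separation. Disjoint bumps interpolate any $z\in\mathbb R^{kd}$ with squared norm at most $C(h/r)^{2\nu}|z|^2$, by Lemma 1. The least squared norm of an interpolant is $z^\top\mathbf K^{-1}z$, where $\mathbf K$ is the covariance matrix. This proves part 1.

For part 2, take a Euclidean minimum spanning tree rooted at $x_1$. Deleting an edge $e$ of length $r_e$ separates a set $X_e$ from the root. By minimality, $X_e$ is at distance at least $r_e$ from the remaining points.

Put $r=\min\{r_e,h\}$. Take a smooth lattice partition of unity whose members have supports of diameter $r/2$. Let $\psi_e$ be the sum of the at most $Ck$ members whose supports meet $X_e$. Then $\psi_e$ equals one on $X_e$ and zero at the other points, and $\|\psi_e\|\le C\sqrt k(h/r)^\nu$. Similarly, some $\psi_0$ of norm at most $C\sqrt k$ equals one at all $k$ points.

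Let $z_e$ be the increment of the prescribed values along $e$, directed away from the root. Then $|z_e|\le(r/h)^\nu$. So $f=z_1\psi_0+\sum_ez_e\psi_e$ interpolates the values and has norm at most $Ck^{3/2}$. ∎

*Proof of Lemma 3.* A change of variables gives

$$
\|Q_Af\|^2=c_0h^{-d}\det A\int(1+h^2|A^{-1}\xi|^2)^s|A\hat f(\xi)|^2\,d\xi\le a^2\|f\|^2,
$$

for every length scale $h$.

We use the following standard interpolation fact. If an operator has norm at most $M$ when the exponent $s$ is replaced by $0$ and by an integer above $s$, then it has norm at most $M$ at exponent $s$. At integer exponents, operators of the form $f\mapsto M(\cdot)\,f\circ\Psi$ can be bounded by the chain rule.

Let $\chi$ be a smooth cutoff equal to one on the unit ball. For small $\epsilon$, define

$$
\tilde\Phi(x)=Ax+\chi(x/\epsilon)\big(\Phi(x)-Ax\big).
$$

This is a diffeomorphism of $\mathbb R^d$, and $D^j(\tilde\Phi-A)=O(\epsilon^{2-j})$ for $j\ge1$. Its transport operator factors as

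$$
\tilde Qf=(D\tilde\Phi\,A^{-1})\cdot(Q_Af)\circ(A\tilde\Phi^{-1}).
$$

Measure length in units of $\epsilon h$. Both $D\tilde\Phi\,A^{-1}$ and the Jacobian of $A\tilde\Phi^{-1}$ then differ from $I$ by $O(\epsilon)$, together with any fixed number of derivatives. By the chain rule and interpolation, $\tilde Q$ has norm at most $a(1+C\epsilon)$ for the norm with length scale $\epsilon h$.

Fix $\epsilon$ so that this bound is some $\theta<1$. The norms with length scales $h$ and $\epsilon h$ are equivalent uniformly in $h$. Hence $\|\tilde Q^n\|\le C\theta^n$ on $\mathcal H$.

Choose $n_0$ with $\Phi^{n_0}(B)\subset\{|x|<\epsilon\}$. Let $\chi_B$ be a smooth cutoff equal to one on $B$ and supported inside $2B$. For $n\le n_0$, use the extension $F_n=Q^n(\chi_Bg)$, set to zero outside $\Phi^n(2B)$. The chain rule and interpolation give $\|F_n\|\le C\|g\|$, uniformly in $h\le1$.

For $n>n_0$, use $\tilde Q^{n-n_0}F_{n_0}$. It agrees with $Q^ng$ on $\Phi^n(B)$, because $\tilde\Phi=\Phi$ on the invariant ball $\{|x|<\epsilon\}$. ∎

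*Proof of Lemma 4.* Write $\lambda=\sum_i\ell_i\delta_{y_i}$. Choose

$$
x_0^i=\epsilon A^{-(T-1)}y_i,
\qquad
v^i=\ell_ie_1,
\qquad
g=\frac{f(\cdot/\epsilon)\,e_1}{\|f(\cdot/\epsilon)\|}.
$$

For small $\epsilon$, the starts lie in $B$. Dominated convergence gives $\|f(\cdot/\epsilon)\|\sim(h/\epsilon)^\nu[f]$ as $\epsilon\to0$.

If $\Phi$ is linear, then $\alpha_n(F)=S^n\lambda(F^1(\epsilon\,\cdot))$, where $F^1$ is the first component of $F$. Therefore

$$
\|\alpha_n\|\le(\epsilon/h)^\nu|S^n\lambda|_*,
\qquad
\alpha_n(g)=(\epsilon/h)^\nu\big(S^n\lambda(f)/[f]+o(1)\big).
$$

For general $\Phi$, with $T$, $h$ and $\lambda$ fixed, the trajectories change by $O(\epsilon^2)$ and the Jacobians by $O(\epsilon)$. By (4), each $\alpha_n$ changes in norm by $O(\epsilon^{2\nu}+\epsilon)=o(\epsilon^\nu)$. Substitute in (7) and let $\epsilon\to0$. ∎

*Proof of Lemma 5.* Choose an open ball $U$ around $e_1$ so small that the sets $A^jU$, $j\in\mathbb Z$, are disjoint. Fix a small $r>0$. We take $\lambda=\psi'-\psi$, where $\psi'$ is the translate by $re_1$ of a signed measure $\psi$, and both are supported in $U$.

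Then $\lambda_j(f)=\rho_1^{-j}\lambda(f\circ A^j)$, and $\lambda_j$ is supported in $A^jU$. Lemma 1 gives

$$
|\lambda_{-j}|_*\le C\rho_1^j(r\rho_1^{-j})^\nu\|\psi\|_{\rm TV},
$$

which is (13). Below we use that $\sum_{j\ge0}\omega(\rho_d^jt)\le C$, uniformly in $t>0$.

**The case $\varrho=b\ge1$.** Here $\rho_d<\rho_1$, so $d\ge2$. Take $\psi=\delta_{e_1+re_d}-\delta_{e_1}$. Thus $\lambda$ puts alternating signs on the corners of a rectangle, and $\lambda_j(f)$ involves two increments of length $r\rho_d^j$. Lemma 1 gives

$$
b^{2j}\lambda_j(f)^2\le C\int\omega(r\rho_d^j|\xi|)\,|\xi|^{2s}|\hat f|^2\,d\xi.
$$

Summing over $j$ proves (12).

Let $f_j$ be a bump of height $\rho_1^j$ and radius $c\rho_d^j$ centered at $A^je_1$. For small $c$, its support lies in $A^jU$ and misses the other three atoms. Also $[f_j]\le C\rho_1^j\rho_d^{-j\nu}=Cb^j$. This proves (11).

**The case $\varrho=a$.** First let $\psi$ have density $\partial_d^M\varphi$, where $\varphi$ is a nonzero smooth bump near $e_1$ and $M\ge s+1$ is an integer. Choose $f_0\in C_c^\infty(U)$ with $\lambda(f_0)=1$, and put $f_j=\rho_1^jf_0\circ A^{-j}$. The change of variables in Lemma 3 gives $[f_j]\le a^j[f_0]$. This proves (11).

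Since $|\hat\lambda(\xi)|\le2|\xi_d|^M|\hat\varphi(\xi)|$, there is $\Psi\in L^2$ with

$$
|\hat\lambda(\xi)|\le|\xi_d|^s\,\omega(|\xi_d|)^{1/2}\,\Psi(\xi).
$$

We have $\int\Psi(A^j\xi)^2d\xi=(\det A)^{-j}\|\Psi\|_{L^2}^2$. So Cauchy–Schwarz gives

$$
\lambda_j(f)^2
\le C\rho_1^{-2j}\Big(\int|\hat\lambda(A^j\xi)|\,|\hat f(\xi)|\,d\xi\Big)^2
\le Ca^{-2j}\int\omega(\rho_d^j|\xi_d|)\,|\xi|^{2s}|\hat f|^2\,d\xi.
$$

Summing over $j$ proves (12).

It remains to discretize. Move the mass of $\psi$ to the nearest points of a grid of mesh $\epsilon=e^{-C_1L}$, and form $\lambda$ from this measure as before. The new $\lambda$ has at most $C\epsilon^{-d}$ atoms, and (13) still holds. For $j\ge0$, Lemma 1 shows that $\lambda_j$ changes by at most $C\rho_1^{-j}\epsilon^\nu$ in $|\cdot|_*$.

For large $C_1$, the support stays in $U$ and

$$
\sum_{j=0}^{L-1}a^{2j}\rho_1^{-2j}\epsilon^{2\nu}\le1,
$$

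so (12) is preserved. Moreover $\lambda(f_0)\ge1/2$. Dividing every $f_j$ by $\lambda(f_0)$ restores (11). ∎
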